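# COMPONENTWISE ORACLE RATES IN SPARSE VARYING COEFFICIENT MODELS FOR LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Varying coefficient models allow covariate effects in a longitudinal study to change with time. Noh and Park (2010) proved that, for a fixed number of covariates, a one-step group SCAD estimator removes the zero coefficient functions and estimates the others at a common rate, set by the roughest of them. We construct a one-step group SCAD estimator that estimates each function at its own oracle rate, the rate available when all other functions and the best number of basis functions are known. It selects no irrelevant covariate with probability $1-\delta$. With $n$ subjects and $L$ covariates, only functions of norm $O(\{\log(L/\delta)/n\}^{1/2})$ can miss their oracle rate. The result is nonasymptotic and allows $L\gg n$, arbitrary numbers of visits, arbitrary dependence within subjects, and errors with two moments. Lower bounds show that the rate, the order of the threshold, and the minimal smoothness $1/2$ cannot be improved.

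*Key words and phrases:* Adaptive estimation, balancing weights, one-step gSCAD, oracle property, unbalanced design, variable selection.

## 1. Introduction

In a longitudinal study each subject is seen at its own set of times, and the number of visits may differ greatly between subjects. Suppose that a response $Y_i(t)$ and covariates $\mathbf X_i(t)=(X_{i1}(t),\ldots,X_{iL}(t))^\top$ are recorded at times $t_{ij}\in[0,1]$, for $1\le i\le n$ and $1\le j\le n_i$. We consider the model

$$Y_i(t_{ij})=\mathbf X_i(t_{ij})^\top\boldsymbol\beta(t_{ij})+\epsilon_i(t_{ij}).\tag{1.1}$$

The pairs $(\mathbf X_i,\epsilon_i)$ are i.i.d. measurable processes, and $\epsilon_i$ has mean zero and is independent of $\mathbf X_i$. The aim is to discard the covariates with $\beta_l=0$ and to estimate the remaining functions in the $L_2$-norm $\|\cdot\|$.

Wang, Li and Huang (2008) showed that the group SCAD (gSCAD) criterion has a local minimizer with the oracle property. Noh and Park (2010) linearized the penalty, following Zou and Li (2008). Their Theorem 3.1 states that, for fixed $L$ and $\boldsymbol\beta$, the one-step estimator removes the zero functions with probability tending to one, and that

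$$\|\hat\beta_l-\beta_l\|=O_p\Big\{\rho+\Big(K\sum_{i=1}^n n_i^2w_i^2\Big)^{1/2}\Big\}\tag{1.2}$$

for the others. Here every function is approximated by a number of basis functions of order $K$, $\rho$ is the largest approximation error, and the $w_i$ are weights, which we normalize by $\sum_i n_iw_i=1$. Thus the roughest function determines the bound for all. The second term is at least $(K/n)^{1/2}$ however many visits are made, and a good choice of $K$ depends on the unknown smoothness.

Later work has treated these issues separately. Wei, Huang and Li (2011), Xue and Qu (2012) and Cheng et al. (2014) obtained consistent selection for $L>n$ under minimal signal conditions. Klopp and Pensky (2015) adapted to unequal smoothness with independent observations, for the loss summed over $l$. For the same loss, time-invariant covariates, sub-Gaussian errors, $n_i=m$, and $s$ nonzero functions of smoothness $\mu$, Law and Ritov (2021) obtained the squared rate $s\log L/n+s\{\log L/(nm)\}^{2\mu/(2\mu+1)}$, up to a factor that bounds the signal. Lu et al. (2026) bounded individual components, at a common rate and for bounded $n_i$.

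Separate rates for separate coefficients go back to Fan and Zhang (1999) for fixed $L$. The closest high-dimensional result of this kind that we know is that of Gregory, Mammen and Wahl (2021), for one component of an additive model with independent observations. The role of the $n_i$ in estimating a single mean function was studied by Cai and Yuan (2011), Zhang and Wang (2018), and Gupta and Sriperumbudur (2026).

In this paper we replace the rate in (1.2) by

$$\omega_l=\min_{K\ge1}\Big\{\rho_l(K)^2+\frac{K}{N_K}\Big\}^{1/2},\qquad N_K=\sum_{i=1}^n\min(n_i,K),\tag{1.3}$$

where $\rho_l(K)$ is the $L_2$ error in approximating $\beta_l$ alone by $K$ basis functions. The minimum is attained adaptively for each $l$, with no logarithmic factor, by an estimator that also controls false selection uniformly in $\boldsymbol\beta$. To our knowledge no earlier result gives this, even for fixed $L$. We keep the linearized penalty of Noh and Park but change the initial estimator and the quadratic loss.

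Section 2 defines the procedure. Section 3 states its oracle property and the lower bounds. Section 4 discusses extensions and limitations, and Sections 5 and 6 contain the proofs.

## 2. One-step gSCAD Procedure

The SCAD penalty of Fan and Li (2001) has derivative $p'_\lambda(y)=\min\{\lambda,(a\lambda-y)_+/(a-1)\}$, where $a>2$. Up to a constant, the criterion of Noh and Park is an empirical squared distance from the least squares estimator plus a linearized penalty. We use the $L_2$ distance from an initial estimator $\hat{\boldsymbol\beta}^0$ instead, and minimize

$$\sum_{l=1}^L\Big\{\tfrac12\|g_l-\hat\beta_l^0\|^2+p'_\lambda(\|\hat\beta_l^0\|)\,\|g_l\|\Big\}.$$

The solution is

$$\hat\beta_l=\Big\{1-\frac{p'_\lambda(\|\hat\beta_l^0\|)}{\|\hat\beta_l^0\|}\Big\}_+\hat\beta_l^0,\tag{2.1}$$

with $\hat\beta_l=0$ if $\hat\beta^0_l=0$. It remains to construct $\hat{\boldsymbol\beta}^0$.

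For each $l$, let $\mathbb G_{l1}\subset\mathbb G_{l2}\subset\cdots$ be any subspaces of $L_2[0,1]$ with $\dim\mathbb G_{lK}\le K$, and put $\rho_l(K)=\inf_{g\in\mathbb G_{lK}}\|\beta_l-g\|$. Splines with dyadic knots are one example.

To express a minimal degree of smoothness, we also fix a constant $M\ge2$ and an orthonormal basis $\{\psi_k\}$ of $L_2[0,1]$ with $\psi_1\equiv1$ and $\sup_t\sum_{k\le K}\psi_k(t)^2\le MK$ for all $K$. The cosine and Haar bases qualify. This basis need not be related to the $\mathbb G_{lK}$. Write $\|g\|_{(\mu)}^2=\sum_kk^{2\mu}\langle g,\psi_k\rangle^2$, and fix $\nu>\nu_0>1/2$. Summation over dyadic blocks and the Cauchy–Schwarz inequality give

$$\sup_t\sum_kk^{-2\nu_0}\psi_k(t)^2\le C,\qquad \sup_t|g(t)|\le C\|g\|_{(\nu_0)},\tag{2.2}$$

where $C$ depends on $(M,\nu_0)$ and $g$ is identified with the sum of its uniformly convergent series.

### 2.1. Balanced estimator of a projection

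Take an index $l$, a set of subjects $\mathcal I$, and a subspace $\mathbb G$ of dimension at most $K$, with orthogonal projection $\Pi$. We estimate $\Pi\beta_l$ by attaching a weight $v_{ij}\in\mathbb G$ to each observation. Put

$$r^2=K\Big/\sum_{i\in\mathcal I}\min(n_i,K).$$

For $v_i=(v_{i1},\ldots,v_{in_i})$, define

$$\|v_i\|_*^2=\max\Big\{\sum_{j,j'}V_{jj'}\langle v_{ij},v_{ij'}\rangle:\ V\text{ positive semidefinite},\ V_{jj}\le1\text{ for all }j\Big\}.$$

This is the largest variance that subject $i$ can contribute, over all error covariances with variances at most one. The imbalance of the weights is

$$b(v)=\max_{1\le l'\le L}\ \sup_{\|g\|_{(\nu_0)}\le1}\Big\|\sum_{i\in\mathcal I}\sum_jv_{ij}X_{il'}(t_{ij})g(t_{ij})-I(l'=l)\,\Pi g\Big\|.$$

Given $z\ge1$, let $\hat v$ be the minimizer of smallest Euclidean norm of

$$\Phi(v)=z^{-1/2}b(v)+\Big(\sum_{i\in\mathcal I}\|v_i\|_*^2\Big)^{1/2}.$$

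This is a finite-dimensional convex problem. It involves only the *design* of $\mathcal I$, meaning the observed times and covariates. Given centering functions $\mathbf c=(c_1,\ldots,c_L)^\top$ and $\tau>0$, the *balanced estimator* is

$$\hat g=\Pi c_l+\sum_{i\in\mathcal I}S_i\,I(\|S_i\|\le\tau r),\qquad S_i=\sum_j\hat v_{ij}\{Y_i(t_{ij})-\mathbf X_i(t_{ij})^\top\mathbf c(t_{ij})\}.\tag{2.3}$$

When $\mathbb G$ is spanned by a unit vector $u$, we take $K=1$, so that $r=|\mathcal I|^{-1/2}$, and call $\langle\hat g,u\rangle$ the balanced estimate of $\langle\beta_l,u\rangle$. For $u=0$ this estimate is zero.

The idea of choosing weights to trade imbalance against variance is taken from Javanmard and Montanari (2014), Athey, Imbens and Wager (2018), and Hirshberg and Wager (2021). Truncation is a standard device for heavy tails. Our additions are the function-valued weights and the use of $\|\cdot\|_*$, which together yield the variance $K/N_K$ without knowledge of the within-subject covariance.

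### 2.2. Initial estimator

Fix $0<\delta\le1/16$ and put

$$x=\log(L/\delta),\quad \bar z=\log(n^2L^2/\delta),\quad Q=\lceil\log_2n\rceil,\quad K_0=\lceil(n/x)^{1/(2\nu+1)}\rceil .$$

The ratio $K/N_K$ equals $1/n$ at $K=1$, is nondecreasing, and tends to infinity. For $1\le q\le Q$, let $K_q$ be the largest $K$ with $K/N_K\le2^q/n$.

Let $\mathcal I_2$ consist of the $\lceil n/4\rceil$ subjects with the largest $n_i$. Divide the others as equally as possible into $\mathcal I_1$, $\mathcal I_3$ and $\mathcal I_4$. From $\mathcal I_1$ form $Q$ disjoint groups of size $n'=\lfloor|\mathcal I_1|/Q\rfloor$. Write $\mathrm{soft}(y,e)=\mathrm{sign}(y)(|y|-e)_+$. The algorithm is as follows.

**(1) Centering.** Start with $\mathbf c=\mathbf 0$. For $q=1,\ldots,Q$, put $D_q=2^{Q-q}$ and $e_q=D_q(\bar z/n')^{1/2}\log n$. From the $q$th group, compute balanced estimates $\hat\gamma_{lk}$ of $\langle\beta_l,\psi_k\rangle$ for all $l$ and all $k\le K_0$, using the current $\mathbf c$, $z=\bar z$ and $\tau=D_q\bar z^{-1/2}$. Then replace each $c_l$ by $\sum_{k\le K_0}\mathrm{soft}(\hat\gamma_{lk},e_q)\psi_k$. The final $\mathbf c$ is used in the remaining steps.

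**(2) Pilots.** From $\mathcal I_2$, compute the balanced estimator $\tilde g_{lq}$ for each $l$ and $1\le q\le Q$, with $\mathbb G=\mathbb G_{lK_q}$, $K=K_q$, $z=\bar z$ and $\tau=1$.

**(3) Combination.** Apply the Gram–Schmidt process to $\tilde g_{l1},\ldots,\tilde g_{lQ}$ to get $u_{l1},\ldots,u_{lQ}$, with $u_{lq}=0$ when no new direction appears. From $\mathcal I_3$, compute balanced estimates $\hat\theta_{lq}$ of $\langle\beta_l,u_{lq}\rangle$, with $z=\bar z$ and $\tau=1$. Put
$$\tilde\beta_l=\sum_{q=1}^Q\mathrm{soft}(\hat\theta_{lq},qn^{-1/2})\,u_{lq}.$$

**(4) Length correction.** Let $u_l=\tilde\beta_l/\|\tilde\beta_l\|$, with $0/0=0$. From $\mathcal I_4$, compute the balanced estimate $\hat\theta_l$ of $\langle\beta_l,u_l\rangle$, with $z=\log(20L^2/\delta)$ and $\tau=z^{-1/2}$. Put
$$\hat\beta_l^0=\min\{\|\tilde\beta_l\|,\ |\hat\theta_l|+\lambda/2\}\,u_l.$$

Step (3) combines linear aggregation (Nemirovski (2000)) with soft thresholding (Donoho (1995)). Step (4) uses data splitting as in Cox (1975). Once the direction $u_l$ is fixed, the decision to keep covariate $l$ concerns a single number. This is why $\lambda$ need not depend on $K$ or on any approximation error.

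## 3. Oracle Property

The numbers $L$, $s\ge1$ and $n_i\ge1$ are deterministic. They, the distributions and $\boldsymbol\beta$ may all depend on $n$. We assume the following.

(A1) The $t_{ij}$ are i.i.d., independent of the processes, with a density $f$ such that $M^{-1}\le f\le M$.

(A2) The smallest eigenvalue of $\Sigma(t)=E\{\mathbf X_i(t)\mathbf X_i(t)^\top\}$ is at least $M^{-1}$ for all $t$.

(A3) $|X_{il}(t)|\le M$ for all $l$ and $t$.

(A4) $E\epsilon_i(t)^2\le M$ for all $t$.

(A5) At most $s$ of the $\beta_l$ are nonzero, and $\|\beta_l\|_{(\nu)}\le M$ for all $l$.

The first four are the assumptions of Noh and Park, without their upper bound on the eigenvalues. Their conditions on the basis, on the comparability of the dimensions, and on the growth of $K$ are not needed. The smoothness bound in (A5) is an addition. With the cosine basis, $\nu=1$ and $M$ large enough, it holds for uniformly bounded, uniformly Lipschitz functions. No continuity of $f$, of $\Sigma$ or of the error process is assumed.

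**Theorem 3.1.** *Let $0<\kappa<(2\nu-1)/(4\nu+2)$, and choose $\nu_0>1/2$ so that $\kappa_0\equiv(\nu-\nu_0)/(2\nu+1)>\kappa$. There are constants $C$ and $n_0$, depending only on $(M,\nu,\nu_0,\kappa)$, with the following property. Assume (A1)–(A5), $n\ge n_0$, $\lambda\ge C(x/n)^{1/2}$ and*

$$s\,x^{1/2}\le(n/x)^\kappa,\qquad\text{where }x=\log(L/\delta).\tag{3.1}$$

*Then there is an event $\mathcal E$ with $P(\mathcal E)\ge1-\delta$ such that*

(a) *on $\mathcal E$, $\hat\beta_l=0$ for every $l$ with $\beta_l=0$;*

(b) *for every $l$, with $\omega_l$ as at (1.3),*
$$E\{\|\hat\beta_l-\beta_l\|^2I(\mathcal E)\}\le C\omega_l^2+2\|\beta_l\|^2\,I(\|\beta_l\|\le2a\lambda).$$

To compare this with (1.2), fix $L$ and $\boldsymbol\beta$, and take $\delta=1/n$ and $\lambda=n^{-1/2}\log n$. For large $n$, (3.1) holds and the last term in (b) vanishes, so $\|\hat\beta_l-\beta_l\|=O_p(\omega_l)$. Since $K/N_K\le K/n\le K\sum_in_i^2w_i^2$, the rate $\omega_l$ is no larger than the rate in (1.2), whatever dimensions and weights are used there.

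For example, use cubic splines, let $n_i=m$, and suppose that $\beta_l$ has $\mu_l\in\{1,2,3,4\}$ bounded derivatives. Then

$$\omega_l=O\{(nm)^{-\mu_l/(2\mu_l+1)}+n^{-1/2}\}.$$

The best bound that (1.2) provides is $n^{-\mu/(2\mu+1)}$ with $\mu=\min_l\mu_l$, for every $m$. Suppose that $m$ is bounded, $\mu_1=1$, $\mu_2=2$ and $\beta_3$ is linear. Our rates are then $n^{-1/3}$, $n^{-2/5}$ and $n^{-1/2}$, while (1.2) gives $n^{-1/3}$ for all three.

Condition (3.1) lets both $s$ and $\log L$ grow as powers of $n$, and neither enters $\omega_l$. If $\|\beta_l\|>2a\lambda$, Markov's inequality gives $P(\{\hat\beta_l=0\}\cap\mathcal E)\le C\omega_l^2/\|\beta_l\|^2$, so functions that are also large relative to $\omega_l$ are retained. With the smallest permitted $\lambda$, summing (b) bounds the total risk on $\mathcal E$ by a multiple of $\sum_{l:\beta_l\ne0}\omega_l^2+s\log(L/\delta)/n$, with no minimal signal condition.

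We turn to lower bounds. Let $\mathcal P$ be the class of models satisfying (A1)–(A5). For $\mu\ge\nu$, put $\omega(\mu)^2=\min_K(K^{-2\mu}+K/N_K)$. If $\mathbb G_{lK}$ is spanned by $\psi_1,\ldots,\psi_K$, then $\|\beta_l\|_{(\mu)}\le M$ implies $\omega_l\le M\omega(\mu)$.

**Theorem 3.2.** *Let $\check{\boldsymbol\beta}$ be any estimator.*

(a) *For every $\mu\ge\nu$ there is a model in $\mathcal P$, with $\|\beta_1\|_{(\mu)}\le1$ and all other coefficients zero, in which $P\{\|\check\beta_1-\beta_1\|\ge\omega(\mu)/12\}\ge1/7$.*

(b) *Suppose that $x\le n$, and that $P(\check{\boldsymbol\beta}\ne\mathbf 0)\le\delta\le1/16$ in every model in $\mathcal P$ with $\boldsymbol\beta=\mathbf 0$. Then there is a model in $\mathcal P$, with a single nonzero coefficient $\beta_l\equiv(x/n)^{1/2}/2$, in which $P(\check\beta_l=0)\ge2/5$.*

(c) *Define $\mathcal P$ instead with $0<\nu<1/2$, the Haar basis, $L=s=2$ and $n_i=1$. There is $\gamma>0$, depending only on $\nu$, such that for all large $n$ some model in $\mathcal P$ with constant $\beta_2$ has $P(\|\check\beta_2-\beta_2\|\ge n^{\gamma-1/2}/2)\ge1/3$.*

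Part (a) shows that our rate is minimax for every sequence $\{n_i\}$, even when the other coefficients are known. Part (b) shows that the second term in Theorem 3.1(b) is unavoidable and that our smallest $\lambda$ has the right order. It is related to results of Leeb and Pötscher (2008) and Song and Cheng (2018) for linear models. In part (c) the oracle rate of $\beta_2$ is $n^{-1/2}$, so Theorem 3.1 cannot hold for any estimator when $\nu<1/2$. The construction there is of the type used by Robins et al. (2009).

The two theorems also determine when sparsity is compatible with a uniform oracle rate.

**Corollary 3.1.** *Fix $\mu\ge\nu>1/2$, and assume that (3.1) holds with $\delta=1/n$ for all large $n$. The following are equivalent.*

(i) *Some estimator has false selection probability tending to zero uniformly over $\mathcal P$, and satisfies $\|\check\beta_l-\beta_l\|=O_p\{\omega(\mu)\}$ uniformly over $l$ and over models in $\mathcal P$ with $\|\beta_l\|_{(\mu)}\le M$.*

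(ii) *$n\omega(\mu)^2\to\infty$ and $\log L=O\{n\omega(\mu)^2\}$.*

For $n_i=m$, condition (ii) reads $m=o(n^{1/(2\mu)})$ and $\log L=O\{(n/m^{2\mu})^{1/(2\mu+1)}\}$.

## 4. Extensions

The errors enter the proof of Theorem 3.1 only through Lemma 5.4. The theorem therefore remains true if, given the design, they are independent across subjects with mean zero and variance at most $M$. This permits variances that depend on the covariates.

We do not know whether the exponent in (3.1) is sharp. As $\nu\to\infty$ the condition approaches $s\log L\ll n^{1/2}$, the known boundary for root-$n$ inference on one coefficient in a sparse linear model with unknown design covariance (Cai and Guo (2017)). Results on the summed loss alone can allow larger $s$. Our estimator also splits the sample and solves many convex programs, so it is more expensive than that of Noh and Park. We have not studied its finite-sample performance.

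## 5. Proof of Theorem 3.1

Constants $C$, $C_0$ and $C_1$ depend only on $(M,\nu,\nu_0,\kappa)$, and $C$ may change from line to line. We use the inequality

$$|\mathrm{soft}(y,e)-\theta|\le\min(|\theta|,2e)+(|y-\theta|-e)_+.\tag{5.1}$$

For $|y-\theta|\le e$, it holds because $\mathrm{soft}(y,e)$ is the point nearest zero in $[y-e,y+e]$, an interval containing $\theta$. The general case follows since $\mathrm{soft}(\cdot,e)$ is 1-Lipschitz.

**Lemma 5.1.** *Let $(\xi_i,\alpha_i)$ be independent pairs, with $\xi_i$ in a separable Hilbert space, $\|\xi_i\|\le\alpha_i$ and $\sum_iE\alpha_i^2\le\sigma^2$. For $\eta,y>0$, with probability at least $1-2e^{-y}$,*
$$\Big\|\sum_i\xi_iI(\alpha_i\le\eta)-\sum_iE\xi_i\Big\|\le\sigma^2/\eta+\sigma(2y)^{1/2}+2\eta y.$$

**Proof.** Truncation changes the mean by at most $\sum_iE\alpha_iI(\alpha_i>\eta)\le\sigma^2/\eta$. Theorem 3.4 of Pinelis (1994) implies that independent centered $\zeta_i$ with $\|\zeta_i\|\le B$ and $\sum_iE\|\zeta_i\|^2\le\sigma^2$ satisfy
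$$P\Big(\Big\|\sum_i\zeta_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sigma^2+2Bt/3}\Big).$$
Apply this to the centered truncated variables, with $B=2\eta$. ∎

In the next three lemmas the inputs of Section 2.1 are nonrandom. Let $\{\phi_k\}$ be an orthonormal basis of $\mathbb G$, and define

$$Z_i(t)=\frac{\{\Sigma(t)^{-1}\mathbf X_i(t)\}_l}{f(t)},\qquad v^0_{ij}=Z_i(t_{ij})\sum_k\phi_k(t_{ij})\phi_k\in\mathbb G.$$

By the definition of $\Sigma$ and (A2),

$$f(t)E\{Z_i(t)X_{il'}(t)\}=I(l'=l),\qquad f(t)^2EZ_i(t)^2\le M.\tag{5.2}$$

**Lemma 5.2.** $E\|v_i^0\|_*^2\le C(n_i^2+n_iK)$.

**Proof.** For a positive semidefinite matrix $G$, the maximum of $\mathrm{tr}(GV)$ over correlation matrices $V$ is at most $\pi/2$ times the maximum of $\sigma^\top G\sigma$ over sign vectors $\sigma$ (Nesterov (1998)). Raising the diagonal of $V$ to one cannot decrease $\mathrm{tr}(GV)$. Hence $\|v_i^0\|_*^2\le(\pi/2)F^2$, where
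$$F=\max_\sigma\Big\|\sum_j\sigma_jv^0_{ij}\Big\|=\sup_{u\in\mathbb G,\ \|u\|\le1}\sum_j|\langle u,v_{ij}^0\rangle|.$$

Let $E'$ denote expectation given the process $\mathbf X_i$. Under $E'$ the $v_{ij}^0$ are i.i.d., and $E'|\langle u,v^0_{ij}\rangle|=\int|Z_iu|f\le\|Z_if\|$. Symmetrization and the contraction principle (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12) each cost a factor 2 in the $L_2$-norm of a supremum. Thus, with independent random signs $\sigma_j$,
$$E'\sup_u\Big|\sum_j\big(|\langle u,v_{ij}^0\rangle|-E'|\langle u,v_{ij}^0\rangle|\big)\Big|^2\le16E'\Big\|\sum_j\sigma_jv_{ij}^0\Big\|^2=16n_iE'\|v_{i1}^0\|^2.$$
By (5.2) and (A1), $E\|Z_if\|^2\le M$ and $E\|v_{i1}^0\|^2\le M^2K$. So $EF^2\le2Mn_i^2+32M^2n_iK$. ∎

**Lemma 5.3.** *There is a constant $C_1$ such that $P\{\Phi(\hat v)\le C_1r\}\ge1-3Le^{-z}$.*

**Proof.** It suffices to exhibit weights $v$ with this property. Put $w_i=r^2/\max(n_i,K)$, a weighting of the kind studied by Zhang and Wang (2018). Then
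$$\sum_{i\in\mathcal I}n_iw_i=1,\qquad\sum_{i\in\mathcal I}w_i^2(n_i^2+n_iK)\le2r^2.$$
With $\alpha_i=w_i\|v_i^0\|_*$, Lemma 5.2 gives $\sum_iE\alpha_i^2\le Cr^2$. Set $\eta=rz^{-1/2}$ and $v_{ij}=w_iv^0_{ij}I(\alpha_i\le\eta)$.

The variables $W_i=\|v_i\|_*^2/\eta^2$ are independent, lie in $[0,1]$, and satisfy $\sum_iEW_i\le Cz$. Since $e^w\le1+2w$ on $[0,1]$, we have $E\exp(\sum_iW_i)\le e^{2Cz}$. By Markov's inequality, $\sum_i\|v_i\|_*^2\le(2C+1)r^2$ with probability at least $1-e^{-z}$.

To bound the imbalance, fix $l'$ and define square summable $\mathbb G$-valued sequences
$$\xi_i=\Big(k^{-\nu_0}w_i\sum_jv_{ij}^0X_{il'}(t_{ij})\psi_k(t_{ij})\Big)_{k\ge1}.$$
Then $\|\xi_i\|^2=w_i^2\sum_{j,j'}V_{jj'}\langle v^0_{ij},v^0_{ij'}\rangle$, where
$$V_{jj'}=X_{il'}(t_{ij})X_{il'}(t_{ij'})\sum_kk^{-2\nu_0}\psi_k(t_{ij})\psi_k(t_{ij'}).$$
This matrix is positive semidefinite, and its diagonal is bounded by (A3) and (2.2). Therefore $\|\xi_i\|\le C\alpha_i$. By (5.2),
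$$\sum_iE\xi_i=\big(k^{-\nu_0}I(l'=l)\,\Pi\psi_k\big)_{k\ge1}.$$

Expand $g$ in the $\psi_k$ and apply the Cauchy–Schwarz inequality. The supremum in $b(v)$ for the index $l'$ is then at most $\|\sum_i\xi_iI(\alpha_i\le\eta)-\sum_iE\xi_i\|$. Lemma 5.1, applied to $\xi_i/C$ with $y=z$, bounds this by $Crz^{1/2}$ with probability at least $1-2e^{-z}$. A union bound over $l'$ completes the proof. ∎

We call the design *good* if $\Phi(\hat v)\le C_1r$. Put $d(\mathbf c)=\sum_{l'}\|\beta_{l'}-c_{l'}\|_{(\nu_0)}$.

**Lemma 5.4.** *The estimator (2.3) has the following properties.*

(i) *If $D\ge\max\{1,d(\mathbf c)\}$ and $\tau=Dz^{-1/2}$, then $P(\|\hat g-\Pi\beta_l\|>C_0Drz^{1/2})\le5Le^{-z}$.*

(ii) *If $d(\mathbf c)\le z^{-1/2}$ and $\tau=1$, then $E(\|\hat g-\Pi\beta_l\|^4\mid\text{design})\le Cr^4$ whenever the design is good.*

**Proof.** Condition on a good design, and let $D\ge\max\{1,d(\mathbf c)\}$. The $S_i$ are then independent. The matrix of second moments of the residuals of subject $i$ is positive semidefinite. By (A3), (A4) and (2.2), its diagonal is at most $M+Cd(\mathbf c)^2\le CD^2$. The definitions of $\|\cdot\|_*$ and $b$ give
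$$\sum_iE\|S_i\|^2\le CD^2r^2,\qquad\Big\|\sum_iES_i-\Pi(\beta_l-c_l)\Big\|\le d(\mathbf c)\,b(\hat v)\le C_1d(\mathbf c)rz^{1/2}.$$

Apply Lemma 5.1 with $\xi_i=S_i$, $\alpha_i=\|S_i\|$ and $\eta=\tau r$. For each $y>0$, with conditional probability at least $1-2e^{-y}$,
$$\|\hat g-\Pi\beta_l\|\le Cr\{d(\mathbf c)z^{1/2}+D^2/\tau+Dy^{1/2}+\tau y\}.$$
For (i), take $y=z$ and use Lemma 5.3. For (ii), take $D=1$. The bound is then at most $Cr(1+y)$, and integrating the tail gives the fourth moment. ∎

Each round of Step (1), and each later step, uses new subjects. We may therefore apply Lemmas 5.3 and 5.4 conditionally on the data used earlier. From now on we assume the conditions of Theorem 3.1, with $n_0$ so large that $|\mathcal I_1|,|\mathcal I_3|,|\mathcal I_4|\ge n/5$, $n'\ge n/(10Q)$ and $\log n\ge C_0$.

**Lemma 5.5.** *Let $\mathcal E_1$ be the event that the output of Step (1) satisfies $d(\mathbf c)\le\bar z^{-1/2}$. Then $P(\mathcal E_1)\ge1-\delta/4$.*

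**Proof.** Put $h=x/n$. Since $x\ge1$ and $\kappa<1/2$, (3.1) gives $h\le1$, $s\le n^{1/2}$ and $n=x/h\le h^{-1-2\kappa}\le h^{-2}$. Thus $h\le n^{-1/2}$. Also $\bar z\le4x\log n$, so $e_q\le CD_qh^{1/2}\log^2n$.

Initially $d(\mathbf 0)\le sM\le D_1$ for large $n$. Suppose that $d(\mathbf c)\le D_q$ at the start of round $q$. By Lemma 5.4(i), all the $\hat\gamma_{lk}$ are within $e_q$ of their targets, except with probability $5L^2K_0e^{-\bar z}$.

When they are, (5.1) shows that the updated $c_l$ vanishes if $\beta_l=0$. For the other indices, (5.1) and (A5) give
$$\|c_l-\beta_l\|_{(\nu_0)}\le2e_qK_0^{\nu_0+1/2}+MK_0^{-(\nu-\nu_0)}\le CD_qh^{\kappa_0}\log^2n.$$
Sum over $l$ and use (3.1). For large $n$, the updated centering satisfies
$$d(\mathbf c)\le CD_q\,x^{-1/2}n^{-(\kappa_0-\kappa)/2}\log^2n\le\tfrac12D_q\bar z^{-1/2}.$$

This is at most $D_{q+1}$ if $q<Q$, and at most $\bar z^{-1/2}$ if $q=Q$. Since $K_0\le n$, the total failure probability is at most $5QK_0\delta/n^2\le\delta/4$ for large $n$. ∎

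Let $\mathcal E_2$ and $\mathcal E_3$ be the events that the design is good in every use of (2.3) in Steps (2) and (3), respectively. By Lemma 5.3, each fails with probability at most $3QL^2e^{-\bar z}\le\delta/4$.

**Lemma 5.6.** *For every $l$, $E\{\|\tilde\beta_l-\beta_l\|^2I(\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3)\}\le C\omega_l^2$.*

**Proof.** Let $E'$ denote expectation given the data of $\mathcal I_1\cup\mathcal I_2$ and the design of $\mathcal I_3$. These determine the three events and the numbers $\theta_{lq}=\langle\beta_l,u_{lq}\rangle$. On the intersection of the events, Lemma 5.4(ii) yields
$$E'\big(|\hat\theta_{lq}-\theta_{lq}|-qn^{-1/2}\big)_+^2\le nq^{-2}E'|\hat\theta_{lq}-\theta_{lq}|^4\le\frac{C}{nq^2}.$$
Fix $1\le p\le Q$. By orthogonality and (5.1),
$$\begin{aligned}E'\|\tilde\beta_l-\beta_l\|^2&\le\|\beta_l\|^2-\sum_{q\le Q}\theta_{lq}^2+2\sum_{q>p}\theta_{lq}^2+\frac8n\sum_{q\le p}q^2+\frac Cn\\&\le2\Big(\|\beta_l\|^2-\sum_{q\le p}\theta_{lq}^2\Big)+\frac{C2^p}n\\&\le2\|\tilde g_{lp}-\beta_l\|^2+\frac{C2^p}{n}.\end{aligned}$$
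The last step holds because $\tilde g_{lp}$ lies in the span of $u_{l1},\ldots,u_{lp}$.

The choice of $\mathcal I_2$ ensures that $\sum_{i\in\mathcal I_2}\min(n_i,K)\ge N_K/4$ for every $K$. So $r^2\le4\cdot2^p/n$ for the pilot $\tilde g_{lp}$. Now condition on the data of $\mathcal I_1$ and the design of $\mathcal I_2$. On $\mathcal E_1\cap\mathcal E_2$, Lemma 5.4(ii) bounds the conditional mean of $\|\tilde g_{lp}-\beta_l\|^2$ by $\rho_l(K_p)^2+C2^p/n$. The expectation in the lemma is therefore at most
$$C\min_{1\le p\le Q}\{\rho_l(K_p)^2+2^p/n\}.$$

Let $K$ attain the minimum in (1.3). If $K/N_K\le1$, take the least $p\ge1$ with $K/N_K\le2^p/n$. Then $p\le Q$, $K_p\ge K$ and $2^p/n\le2K/N_K$. The spaces are nested, so the last display is at most $C\omega_l^2$. If $K/N_K>1$, then $\omega_l>1$, and $p=1$ suffices because $\rho_l(K_1)\le\|\beta_l\|\le M$. ∎

**Proof of Theorem 3.1 (a).** Put $\theta_l=\langle\beta_l,u_l\rangle$. In Step (4), $z\le3x$ and $r^2\le5/n$, so $C_0rz^{1/2}\le\lambda/2$ when $\lambda\ge8C_0(x/n)^{1/2}$. Let $\mathcal E_4$ be the event that $|\hat\theta_l-\theta_l|\le\lambda/2$ for all $l$. Lemma 5.4(i) with $D=1$ gives $P(\mathcal E_1\setminus\mathcal E_4)\le5L^2e^{-z}=\delta/4$.

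Hence $\mathcal E=\mathcal E_1\cap\cdots\cap\mathcal E_4$ has probability at least $1-\delta$. On $\mathcal E$,
$$|\theta_l|\le|\hat\theta_l|+\lambda/2\le|\theta_l|+\lambda.\tag{5.3}$$
If $\beta_l=0$, then $\theta_l=0$ and $\|\hat\beta_l^0\|\le\lambda$. Thus $p'_\lambda(\|\hat\beta_l^0\|)=\lambda$, and (2.1) gives $\hat\beta_l=0$. ∎

**Proof of Theorem 3.1 (b).** Work on $\mathcal E$. The map $t\mapsto\|tu_l-\beta_l\|$ is nondecreasing for $t\ge\theta_l$. By (5.3), Step (4) either leaves $\tilde\beta_l$ unchanged or shortens it to a length of at least $\theta_l$. Therefore
$$\Delta_l\equiv\|\hat\beta_l^0-\beta_l\|\le\|\tilde\beta_l-\beta_l\|.$$

With $t=\|\hat\beta_l^0\|$, (2.1) gives $\|\hat\beta_l-\hat\beta_l^0\|=\min\{t,p'_\lambda(t)\}$. This is always at most $\|\beta_l\|+\Delta_l$. If $\|\beta_l\|>2a\lambda$, it is at most $\Delta_l$: either $t\ge a\lambda$ and $p'_\lambda(t)=0$, or $t<a\lambda<\Delta_l$. Consequently,
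$$\|\hat\beta_l-\beta_l\|\le2\|\tilde\beta_l-\beta_l\|+\|\beta_l\|\,I(\|\beta_l\|\le2a\lambda).$$
Square this inequality and apply Lemma 5.6. ∎

## 6. Proofs of Theorem 3.2 and Corollary 3.1

In all constructions the times are uniform, and the variables denoted by $\zeta$ are independent standard normal. In (a) and (b), the $X_{il}$ are independent symmetric signs that do not vary with time.

**Proof of Theorem 3.2 (a).** Let $K$ be the largest integer with $K^{2\mu+1}\le N_K$. Then $(K+1)^{-2\mu}<(K+1)/N_{K+1}$, so $\omega(\mu)^2\le4K/N_K$. With $\theta^2=1/(4N_K)$ and $\sigma\in\{-1,1\}^K$, take
$$\beta_1=\theta\sum_{k\le K}\sigma_k\psi_k,\qquad\epsilon_i=K^{-1/2}\sum_{k\le K}\zeta_{ik}\psi_k.$$
Then $\|\beta_1\|_{(\mu)}\le1$ and (A4) holds.

Let $H_i$ be the projection onto the row space of the $n_i\times K$ matrix $(\psi_k(t_{ij}))$. Its trace is at most $\min(n_i,K)$. Given the design, observing subject $i$ is equivalent to observing $H_i(\theta X_{i1}\sigma+K^{-1/2}\zeta_i)$. Reversing $\sigma_k$ thus gives Kullback–Leibler divergence $2K\theta^2\sum_iE(H_i)_{kk}$. The average of this over $k$ is at most $2\theta^2N_K=1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$.

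Now draw $\sigma$ uniformly and estimate $\sigma_k$ by the sign of $\langle\check\beta_1,\psi_k\rangle$. The expected proportion of wrong signs is at least $1/4$, so this proportion is at least $1/8$ with probability at least $1/7$. On that event, $\|\check\beta_1-\beta_1\|^2\ge K\theta^2/8\ge\omega(\mu)^2/128$. Some fixed $\sigma$ therefore has the stated property. ∎

**Proof of Theorem 3.2 (b).** Put $\theta^2=x/(4n)$. Under $P_l$, let $\beta_l\equiv\theta$ be the only nonzero coefficient, and let $\epsilon_i\equiv\zeta_i$. Under $P_0$, let $\boldsymbol\beta=\mathbf 0$ and $\epsilon_i\equiv\zeta_i+\theta\sigma_i$, with independent symmetric signs $\sigma_i$. These models belong to $\mathcal P$. Each response curve is a constant $Y_i$, and
$$\Lambda_l\equiv\frac{dP_l}{dP_0}=\prod_{i=1}^n\{1+X_{il}\tanh(\theta Y_i)\}.$$

Under $P_0$ the covariates are independent of the responses. Hence $E_0\Lambda_l\Lambda_{l'}=1$ for $l\ne l'$, and $E_0\Lambda_l^2\le\exp\{n\theta^2(1+\theta^2)\}\le(L/\delta)^{1/2}$. By the Cauchy–Schwarz inequality,
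$$\Big\{\frac1L\sum_{l=1}^LP_l(\check{\boldsymbol\beta}\ne\mathbf 0)\Big\}^2\le\delta\,E_0\Big(\frac1L\sum_{l=1}^L\Lambda_l\Big)^2\le\delta+(\delta/L)^{1/2}\le\frac5{16}.$$
So $P_l(\check{\boldsymbol\beta}=\mathbf 0)\ge2/5$ for some $l$. ∎

**Proof of Theorem 3.2 (c).** Choose $0<\gamma<1/4$ with $\gamma+\nu(1+3\gamma)<1/2$, and put $\theta=n^{\gamma-1/2}$. Divide $[0,1]$ into $B$ equal intervals, where $B$ is a power of two in $[n^{1+3\gamma},2n^{1+3\gamma})$. Let $\sigma(t)$ take independent symmetric signs on these intervals.

Given $\sigma$, set $X_{i1}\equiv1$, $X_{i2}(t)=\xi_i\sigma(t)$ and $\epsilon_i\equiv\zeta_i$, where the $\xi_i$ are independent signs with mean $1/2$. The eigenvalues of $\Sigma(t)$ are $1/2$ and $3/2$. We compare $(\beta_1,\beta_2)=(-2\theta\sigma,\theta)$ with $(0,0)$, mixing over $\sigma$ in both cases. Since $\sigma$ lies in the span of the first $B$ Haar functions, $\|2\theta\sigma\|_{(\nu)}\le2\theta B^\nu\to0$. All these models are thus in $\mathcal P$ for large $n$.

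The design has the same law under both mixtures, and given the design, different intervals are independent. Under the first mixture the $i$th response is $U_i+\zeta_i$, where $U_i=\theta X_{i2}(t_{i1})(1-2\xi_i)$ and $|U_i|\le3\theta$. Under the second it is $\zeta_i$.

If an observation is alone in its interval, $\xi_i$ is independent of the observed covariates, so $U_i$ has conditional mean zero. Its contribution to the Kullback–Leibler divergence is at most the chi-squared divergence $E\exp(U_iU_i')-1=O(\theta^4)$, where $U_i'$ is a conditionally independent copy. By convexity, an interval with $k\ge2$ observations contributes at most $9k\theta^2/2$. The expected number of observations in such intervals is at most $n^2/B$.

The total divergence is therefore $O(n\theta^4+n^2\theta^2/B)\to0$. The two values of $\beta_2$ are $\theta$ apart, so one of the mixtures gives probability at least $1/2-o(1)$ to the event $\|\check\beta_2-\beta_2\|\ge\theta/2$. The same then holds for one of its components. ∎

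**Proof of Corollary 3.1.** Under (ii), let $\mathbb G_{lK}$ be spanned by $\psi_1,\ldots,\psi_K$. Apply Theorem 3.1 with $\delta=\max\{1/n,e^{-n\omega(\mu)^2}\}$ and the smallest permitted $\lambda$. Then (3.1) holds, $\delta\to0$ and $\lambda=O\{\omega(\mu)\}$, which gives (i).

Under (i), let $\delta$ be the larger of $1/n$ and the maximal false selection probability. Then $\delta\to0$, and $x\le n$ by (3.1). Theorem 3.2(b) forces $\log L+\log(1/\delta)=O\{n\omega(\mu)^2\}$, which gives (ii). ∎
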